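\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}

\def\bga{\boldsymbol{\gamma}}
\def\bt{\boldsymbol{t}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}

\title{A Short Proof of the Cycle-Sync Guarantee:\\ Exact Separation of Camera Directions through the Law of Cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Cycle-Sync (Li, Shi and Lerman, 2025). The theorem states that, under adversarial corruption of pairwise camera directions, iteratively reweighted triangle scores decay geometrically on clean edges and stay bounded below on corrupted ones. Most of the original proof concerns a perturbation bound for one triangle, which it approaches through projection formulas, two cases and two auxiliary claims. We replace all of this by one test vector, built from the measured directions and the true side lengths, and two uses of the law of cosines. The argument gives a smaller constant, needs only half of the angle hypothesis, and covers both published reweighting rules at once. It also closes a gap in the original case analysis.
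\end{abstract}

\section{Introduction}

Global Structure-from-Motion pipelines locate cameras from estimates of the directions between them. Wrong feature matches can make some of these estimates arbitrarily bad, so one wants to identify the reliable ones before solving for the locations. Triangles offer a natural test, since three correct directions can be assigned positive lengths that close up into a triangle.

Formally, distinct unknown locations $\bt_1^*,\dots,\bt_n^*\in\mathbb R^3$ are attached to the nodes of a graph $G([n],E)$. Each edge $ij$ carries a measured unit vector $\bga_{ij}=-\bga_{ji}$, whose true value is
\[
\bga_{ij}^*=(\bt_i^*-\bt_j^*)/\|\bt_i^*-\bt_j^*\|.
\]
The task is to tell the clean edges $E_g=\{ij\in E:\bga_{ij}=\bga_{ij}^*\}$ from the corrupted edges $E_b=E\setminus E_g$.

Li, Shi and Lerman \cite[Theorem~2.1]{cyclesync} give deterministic conditions under which a reweighted triangle test does this exactly. The main difficulty is geometric: one must show that small errors on two sides of a triangle cannot make a clean third side look very inconsistent. This paper gives a direct proof of that fact, and with it a self-contained proof of their theorem in about one page.

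\subsection{Relevant previous works}

Exact location recovery from corrupted directions was established for the convex program ShapeFit in \cite{shapefit}, and for Least Unsquared Deviations \cite{lud} in \cite{ludrecovery}. Shi and Lerman \cite{aab} introduced the All-About-that-Base (AAB) inconsistency and its iterative reweighting, and analyzed the unweighted score under a random model. For synchronization over compact groups, Lerman and Shi \cite{cemp} proved that the analogous iteration, Cycle-Edge Message Passing (CEMP), converges linearly under adversarial corruption. There, a bi-invariant metric supplies the perturbation bound for cycles.

The analysis of Cycle-Sync \cite{cyclesync} carries the CEMP induction over to directions, where the perturbation bound needs its own proof \cite[Theorem~A.1]{cyclesync}. That proof computes the projection of one direction onto the plane of the other two, and splits according to whether it falls in the consistent arc. One case transfers the angle hypothesis from the measured triangle to the true one and perturbs a polynomial in the inner products. The other perturbs a triple product. We know of no other proof of the theorem. The later method TriDE \cite{tride} uses similar triangle weights to repair directions, but its guarantee concerns a different algorithm and does not cover fully adversarial corruption.

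\subsection{Contributions}

\begin{enumerate}
\item We prove a stronger perturbation bound in a few lines, with no projections and no cases (Theorem~\ref{thm:triangle}). The AAB inconsistency is an infimum, so a single competitor bounds it. We obtain one by giving the measured directions their true lengths.
\item We deduce the theorem of \cite{cyclesync} with its stated constants. The same proof removes the upper bound on the angles, lowers the geometric constant from order $\alpha^{-2}$ to order $\alpha^{-1}$, and applies to the weights of both \cite{aab} and \cite{cyclesync}.
\end{enumerate}
The induction that follows the perturbation bound is not new. It is a condensed form of the one in \cite{cyclesync}, whose scheme comes from \cite{cemp}. The consequence of the law of cosines that we use is the inner-product case of the Dunkl--Williams inequality \cite{dw}. Multiplying measured directions by side lengths also occurs in \cite[Eq.~(7)]{cyclesync}, where the lengths are estimated and serve the location solver rather than the proof.

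\section{The Reweighted AAB Framework}

We define the scores in \S\ref{sec:scores} and state the guarantees in \S\ref{sec:theory}. The notation follows \cite{cyclesync}.

\subsection{Cycle inconsistencies and their reweighting}\label{sec:scores}

For $ij\in E$, write
\[
N_{ij}=\{k: ik,jk\in E\},\qquad G_{ij}=\{k: ik,jk\in E_g\},\qquad B_{ij}=N_{ij}\setminus G_{ij}.
\]
The corruption level of $ij$ is $\tilde s_{ij}^*=\angle(\bga_{ij},\bga_{ij}^*)/\pi$. For $k\in N_{ij}$, let $\theta_{ij,k}=\angle(\bga_{ik},\bga_{jk})$.

A unit vector is \emph{consistent} with $\bga_{jk}$ and $\bga_{ki}$ if some positive combination of the three vanishes. Equivalently, it is the direction of $a\bga_{ik}-b\bga_{jk}$ for some $a,b>0$. The AAB inconsistency is the normalized angular distance from $\bga_{ij}$ to these vectors:
\begin{equation}\label{eq:d}
\tilde d_{ij,k}=\frac1\pi\inf\big\{\angle(\bga_{ij},\by):\ \by=a\bga_{ik}-b\bga_{jk}\neq\mathbf 0,\ a,b>0\big\}\in[0,1].
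\end{equation}
Given parameters $\beta_t>0$, the iteratively reweighted AAB scores are
\begin{equation}\label{eq:iter}
\tilde s_{ij,0}=\frac1{|N_{ij}|}\sum_{k\in N_{ij}}\tilde d_{ij,k},\qquad
\tilde s_{ij,t+1}=\frac{\sum_{k\in N_{ij}}e^{-\beta_t z_{ij,k,t}}\,\tilde d_{ij,k}}{\sum_{k\in N_{ij}}e^{-\beta_t z_{ij,k,t}}}.
\end{equation}
The proof in \cite{cyclesync} takes $z_{ij,k,t}$ to be the sum of $\tilde s_{ik,t}$ and $\tilde s_{jk,t}$, while \cite{aab} takes their maximum. We allow any choice with
\begin{equation}\label{eq:z}
\max(\tilde s_{ik,t},\tilde s_{jk,t})\le z_{ij,k,t}\le \tilde s_{ik,t}+\tilde s_{jk,t}.
\end{equation}

\subsection{Why one test vector suffices: theory for exact separation}\label{sec:theory}

Two parameters enter the guarantee. The first bounds the share of contaminated triangles at an edge, and the second measures how well clean neighbors expose a corrupted edge:\footnote{We read the definitions as the proofs in \cite{cyclesync} do: \eqref{eq:d} uses measured directions, as in \cite{aab}, and $\mu$ uses the angular level $\tilde s_{ij}^*$. The main text of \cite{cyclesync} prints stars on the directions in the first definition and omits the tilde in the second.}
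\[
\lambda=\max_{ij\in E}\frac{|B_{ij}|}{|N_{ij}|},\qquad
\mu=\min_{ij\in E_b}\frac{\sum_{k\in G_{ij}}\tilde d_{ij,k}}{|G_{ij}|\,\tilde s_{ij}^*}.
\]
As is implicit in \cite{cyclesync}, we assume that these quantities are defined and that $\mu>0$.

\begin{thm}[Li, Shi and Lerman \cite{cyclesync}]\label{thm:main}
Let $\alpha>0$ satisfy $\alpha<\theta_{ij,k}<\pi-\alpha$ whenever $ij\in E_g$ and $k\in N_{ij}$. Put $C_\alpha=2(\cos\alpha+\sqrt{5-4\cos^2\alpha})/\sin^2\alpha$, and suppose that
\[
\lambda<1+\frac{eC_\alpha}{\mu}-\frac{\sqrt{eC_\alpha(2\mu+eC_\alpha)}}{\mu},\qquad
0<\beta_0\le\frac1{2\lambda},\qquad
1<r<\frac{\mu(1-\lambda)^2}{2eC_\alpha\lambda}.
\]
Then the scores \eqref{eq:iter} with $\beta_t=\beta_0r^t$ satisfy, at every iteration $t$,
\begin{equation}\label{eq:conclusion}
\tilde s_{ij,t}\le\frac1{2\beta_0r^t}\quad(ij\in E_g),\qquad
\tilde s_{ij,t}\ge\frac\mu e(1-\lambda)\,\tilde s_{ij}^*\quad(ij\in E_b).
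\end{equation}
\end{thm}

In particular, after finitely many iterations every clean edge scores below every corrupted edge. We prove the theorem in the following stronger form.

\begin{thm}\label{thm:strong}
Let $0<\alpha\le\pi$ satisfy $\theta_{ij,k}\ge\alpha$ whenever $ij\in E_g$ and $k\in N_{ij}$, and put $K_\alpha=\pi/\sin(\alpha/2)$. Suppose that $\lambda<1$ and that $\beta_0>0$ and $r>1$ satisfy
\begin{equation}\label{eq:param}
2\lambda\beta_0\le1,\qquad 2eK_\alpha\lambda r\le\mu(1-\lambda)^2.
\end{equation}
Then, for $\beta_t=\beta_0r^t$ and any rule \eqref{eq:z}, the bounds \eqref{eq:conclusion} hold for all $t\ge0$.
\end{thm}

The idea is to walk from camera $j$ to camera $i$ by way of camera $k$, using the true distances but the measured directions. The resulting displacement $\by$ is a competitor in \eqref{eq:d}. It misses $\bt_i^*-\bt_j^*$ by at most the length of the walk times the larger angular error. Its norm is at least the length of the walk times $\sin(\theta_{ij,k}/2)$. The unknown length cancels in the ratio, so we never need to control the shape of the true triangle.

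The complete proof is in Section~\ref{sec:proofs}, and Table~\ref{tab:compare} compares the two results. The proof uses $N_{ij}$ only as a nonempty set of common neighbors. It therefore also applies after ill-shaped triangles are discarded, as in the truncated AAB of \cite{cyclesync}, provided that every edge keeps a triangle and that $\lambda$ and $\mu$ refer to the retained triangles.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Analysis & Angle hypothesis & Constant as $\alpha\to0$ & Rule for $z_{ij,k,t}$\\
\midrule
Cycle-Sync \cite{cyclesync} & $\alpha<\theta_{ij,k}<\pi-\alpha$ & $C_\alpha\sim4/\alpha^2$ & sum\\
Theorem~\ref{thm:strong} & $\theta_{ij,k}\ge\alpha$ & $K_\alpha\sim2\pi/\alpha$ & sum or maximum\\
\bottomrule
\end{tabular}
\caption{Hypotheses and constants. We have $K_\alpha<C_\alpha$ for all $0<\alpha<\pi/2$, and a smaller constant permits more corruption.}
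\label{tab:compare}
\end{table}

\section{Conclusion and Limitations}

The Cycle-Sync guarantee follows from the law of cosines and the bound $xe^{-x}\le1/e$. Neither the closed form of the AAB inconsistency nor the position of the nearest consistent direction is needed.

Like Theorem~\ref{thm:main}, our result assumes noiseless clean edges and concerns the scores that initialize Cycle-Sync, rather than its nonconvex location solver. We do not revisit the separate argument in \cite{cyclesync} that checks the hypotheses on random graphs.

\appendix
\begin{center}
\Large Supplementary Material
\end{center}

Section~\ref{sec:proofs} proves both theorems. Section~\ref{sec:examples} gives two examples, on which the proofs do not depend.

\section{Proofs of theory}\label{sec:proofs}

We bound the inconsistency of a single triangle and then iterate.

\begin{thm}\label{thm:triangle}
If $ij\in E_g$, $k\in N_{ij}$ and $\theta_{ij,k}\ge\alpha>0$, then $\tilde d_{ij,k}\le K_\alpha\max(\tilde s_{ik}^*,\tilde s_{jk}^*)$.
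\end{thm}

\begin{proof}
For nonzero vectors $\bu,\bv$ at angle $\psi$, the law of cosines can be written as
$\|\bu-\bv\|^2=(\|\bu\|+\|\bv\|)^2\sin^2(\psi/2)+(\|\bu\|-\|\bv\|)^2\cos^2(\psi/2)$. Hence
\begin{equation}\label{eq:cos}
\|\bu-\bv\|\ge(\|\bu\|+\|\bv\|)\sin(\psi/2).
\end{equation}
Let $a=\|\bt_i^*-\bt_k^*\|$, $b=\|\bt_j^*-\bt_k^*\|$ and $m=\max(\tilde s_{ik}^*,\tilde s_{jk}^*)$, and set
\[
\bx=a\bga_{ik}^*-b\bga_{jk}^*=\bt_i^*-\bt_j^*,\qquad \by=a\bga_{ik}-b\bga_{jk}.
\]
A chord is no longer than its arc, so $\|\bx-\by\|\le(a+b)\pi m$. By \eqref{eq:cos}, $\|\by\|\ge(a+b)\sin(\alpha/2)>0$. Thus $\by$ is admissible in \eqref{eq:d}. Since $ij$ is clean, $\angle(\bga_{ij},\by)$ equals $\varphi=\angle(\bx,\by)$. Concavity of $\sin(\varphi/2)$ on $[0,\pi]$ and a second use of \eqref{eq:cos} give
\[
\tilde d_{ij,k}\le\frac\varphi\pi\le\sin\frac\varphi2\le\frac{\|\bx-\by\|}{\|\by\|}\le\frac{\pi m}{\sin(\alpha/2)}.\qedhere
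\]
\end{proof}

\subsection*{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Put $c=\mu(1-\lambda)/e$. The definitions of $\lambda$ and $\mu$ give
\begin{equation}\label{eq:mu}
\frac1{|N_{ij}|}\sum_{k\in G_{ij}}\tilde d_{ij,k}\ge ec\,\tilde s_{ij}^*\qquad(ij\in E),
\end{equation}
where the right side is zero on clean edges. We show by induction on $t$ that
\begin{equation}\label{eq:inv}
\tilde s_{ij,t}\ge c\,\tilde s_{ij}^*\quad(ij\in E),\qquad \tilde s_{ij,t}\le\frac1{2\beta_t}\quad(ij\in E_g).
\end{equation}
For $t=0$, the first bound follows from \eqref{eq:mu}. If $ij$ is clean, Theorem~\ref{thm:triangle} gives $\tilde d_{ij,k}=0$ for $k\in G_{ij}$, so $\tilde s_{ij,0}\le\lambda\le1/(2\beta_0)$.

Assume \eqref{eq:inv} at time $t$. Fix $ij\in E$, and write $z_k=z_{ij,k,t}$ and $w_k=e^{-\beta_tz_k}\le1$. For $k\in G_{ij}$, \eqref{eq:z} and \eqref{eq:inv} give $z_k\le1/\beta_t$, so $w_k\ge1/e$. By \eqref{eq:mu},
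\[
\tilde s_{ij,t+1}\ge\frac1{e|N_{ij}|}\sum_{k\in G_{ij}}\tilde d_{ij,k}\ge c\,\tilde s_{ij}^*.
\]
If $ij$ is clean, then Theorem~\ref{thm:triangle}, \eqref{eq:inv} and \eqref{eq:z} give $\tilde d_{ij,k}\le K_\alpha z_k/c$. Since $xe^{-x}\le1/e$, it follows that $w_k\tilde d_{ij,k}\le K_\alpha/(ec\beta_t)$. Only $k\in B_{ij}$ contribute to the numerator in \eqref{eq:iter}, so \eqref{eq:param} yields
\[
\tilde s_{ij,t+1}\le\frac{|B_{ij}|\,K_\alpha/(ec\beta_t)}{|G_{ij}|/e}\le\frac{eK_\alpha\lambda}{\mu(1-\lambda)^2\beta_t}\le\frac1{2r\beta_t}=\frac1{2\beta_{t+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses force $\alpha<\pi/2$ and $\lambda<1$, so Theorem~\ref{thm:strong} applies once we know that $K_\alpha\le C_\alpha$. Let $h=\cos(\alpha/2)$. By the arithmetic--geometric mean inequality,
\[
C_\alpha\sin\frac\alpha2=\frac{\cot\alpha+\sqrt{4+\csc^2\alpha}}{h}\ge\frac{\cos\alpha+\sqrt5}{h}=2h+\frac{\sqrt5-1}{h}\ge\sqrt{8(\sqrt5-1)}.
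\]
The right side exceeds $\pi$, because $8(\sqrt5-1)>9.88>\pi^2$.
\end{proof}

\section{Explanation of the Constant and of the Original Case Split}\label{sec:examples}

Both examples lie in a plane, where we write $\bu(\psi)=(\cos\psi,\sin\psi,0)$. In both, the edge $ij$ is clean.

\paragraph{Comment on the order of $K_\alpha$.}
Take $\bt_k^*=\mathbf 0$, $\bt_i^*=\bu(-\delta)$ and $\bt_j^*=\bu(\delta)$ for a small $\delta>0$, so that $\bga_{ij}=(0,-1,0)$. Let $\bga_{ik}=\bu(\alpha/2)$ and $\bga_{jk}=\bu(-\alpha/2)$. Then $\theta_{ij,k}=\alpha$, and both corruption levels equal $(\alpha/2+\delta)/\pi$. Every competitor in \eqref{eq:d} has a positive second coordinate, so $\tilde d_{ij,k}\ge1/2$. Letting $\delta\to0$ shows that no constant below $\pi/\alpha$ works in Theorem~\ref{thm:triangle}. For that theorem, $K_\alpha$ is therefore optimal up to a factor that tends to $2$ as $\alpha\to0$.

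\paragraph{Comment on the original case split.}
Case~1 of the proof of \cite[Theorem~A.1]{cyclesync} argues that $\tilde s_{ik}^*+\tilde s_{jk}^*\ge1/C_\alpha$ whenever the projection of $\bga_{ij}$ lies outside the consistent arc. This intermediate assertion can fail when one side of the triangle is short. Take $\bt_j^*=\mathbf 0$, $\bt_k^*=(1,0,0)$ and $\bt_i^*=(1,\tan\delta,0)$, and corrupt only the edge $jk$, setting $\bga_{kj}=\bu(2\delta)$. The consistent arc is $\{\bu(\psi):2\delta<\psi<\pi/2\}$. The vector $\bga_{ij}=\bu(\delta)$ is its own projection and lies outside this arc. Yet as $\delta\to0$, the angle $\theta_{ij,k}=\pi/2+2\delta$ satisfies the hypothesis with $\alpha=\pi/4$, while $\tilde s_{ik}^*+\tilde s_{jk}^*=2\delta/\pi\to0$.

The statement of \cite[Theorem~A.1]{cyclesync}, namely $\tilde d_{ij,k}\le C_\alpha(\tilde s_{ik}^*+\tilde s_{jk}^*)$, is nevertheless correct. It follows from Theorem~\ref{thm:triangle} above and $K_\alpha<C_\alpha$.

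\end{document}
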